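\documentclass[12pt,oneside,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Correlated Perfection without Farkas' Lemma]{Correlated Perfection without Farkas' Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kline, Huang and Man (2026) show that a correlated equilibrium of a finite game is correlated perfect exactly when every dual vector restricted to its product support has zero aggregate gain at every strategy profile. Their proof rests on Farkas' lemma. I give a short, self-contained proof of the full theorem. It minimizes a sum of exponentials over the players' deviation plans and uses only compactness and one derivative. A limit of the minimizers is a dual vector, and if its gains vanish, the exponentials themselves supply the perturbation that supports the equilibrium.\\

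\noindent \textbf{Keywords:} Correlated Equilibrium, Perfection, Dual Vectors, Admissibility

\noindent \textbf{JEL classification codes:} C72
\end{abstract}

\maketitle

\section{Introduction}

In a correlated equilibrium \citep{Aumann1974}, no player can profit by departing from a mediator's private recommendation. \citet*{KHM2026} call such an equilibrium \emph{correlated perfect} if the recommendations it uses stay optimal along some sequence of full-support distributions that approaches it. Their main theorem describes these equilibria, in any finite game, through deviations. Let the players disobey only after recommendations that the equilibrium uses. Then the equilibrium is correlated perfect exactly when no profile of such deviation plans has an aggregate gain that is nonnegative everywhere and positive somewhere. The hard half of the theorem turns the absence of such a profile into a full-support distribution. Where does that distribution come from?

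This paper answers with a formula. Write $g_\alpha(s)$ for the aggregate gain from a profile of plans $\alpha$ when $s$ is recommended, and let $\alpha^k$ minimize
\[
\sum_{s} e^{-k g_\alpha(s)}
\]
over the permitted profiles. Under the hypothesis of the theorem, for a suitable large $k$, the summands $e^{-k g_{\alpha^k}(s)}$ are the required probabilities, up to normalization. They are positive because they are exponentials, and they satisfy the incentive constraints by a first-order condition.

The resulting proof is simpler in two respects than that of \citeauthor{KHM2026}, which is the only earlier one I know. First, it needs no duality theorem. They quote Farkas' lemma, whereas the argument here uses no theorem of the alternative, separation theorem, minimax theorem or fixed-point theorem. Second, it needs no translation. They encode the incentive constraints in an augmented matrix and then rescale and complete the Farkas multipliers to obtain deviation plans, whereas here the variables are deviation plans from the start. With nothing quoted beyond elementary calculus, the proof is still shorter than their reduction to Farkas' lemma.

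After a discussion of earlier work, Section~\ref{sec:prelim} sets out the definitions. Section~\ref{sec:result} states the theorem and the one lemma that carries its difficulty, and works through an example. The Appendix contains the complete proof.

\subsection*{Related Literature}
Dual vectors come from \citet{NauMcCardle1990} and \citet{Myerson1997}, and the idea of pitting a chooser of recommendations against a chooser of deviations is also found in \citet{HartSchmeidler1989}. Seen as a statement about such an auxiliary game, the theorem is an instance of a classical fact: in a finite problem, a strategy is not weakly dominated if and only if it is a best reply to a full-support belief (\citealp*{ABB1953}; \citealp[Lemma~4]{Pearce1984}). One could shorten the original proof by quoting this fact, but it contains the whole difficulty, and I do not use it.

The two ingredients of the argument have separate histories. One is that the support of a limit lies inside the support of every sufficiently late term, so that the limit inherits the best-reply property of those terms. This is familiar from \citet{Selten1975}, and its use for admissibility, through a sequence of perturbed zero-sum games, goes back at least to \citet{Pearce1984}. His argument is the closest in outline to mine. The other ingredient is the use of exponentials to produce positive weights. \citet{Rogers1994} obtains martingale measures in this way, and \citet[Section~2.2]{BorweinLewis2006} prove Gordan's theorem in this way. What I add is the combination. Exponentials remove the need to know that perturbed games have equilibria. The support argument lets the minimization run over a compact set, where the existence of a minimizer is automatic.

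Farkas' lemma has short proofs of its own; see \citet{vonStengel2023} for a discussion. The proof of \citet{Kager2022} shares with mine the step of subtracting a multiple of a limit from a late term of a sequence. He applies it to representations of minimal support to show that finitely generated cones are closed, and then takes a nearest point. Inserting his proof into that of \citeauthor{KHM2026} would give a self-contained argument in three stages: closedness, projection, and translation into deviation plans. Lemma~\ref{lem:key} below replaces all three.

\section{Preliminaries}\label{sec:prelim}

Fix a finite game with player set $N$, strategy sets $S_i$, and payoff functions $u_i$ on $S=\prod_{i\in N}S_i$. A distribution $\mu\in\Delta S$ is \emph{completely mixed} if $\mu(s)>0$ for all $s\in S$. For a function $f$ on $S$, write $\mu\cdot f=\sum_{s\in S}\mu(s)f(s)$. Player $i$'s gain under $\mu$ from playing $t_i$ whenever she is told $s_i$ is
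\[
R_i^\mu(s_i,t_i)=\sum_{s_{-i}\in S_{-i}}\mu(s_i,s_{-i})\bigl[u_i(t_i,s_{-i})-u_i(s_i,s_{-i})\bigr].
\]
A distribution $\rho$ is a \emph{correlated equilibrium} if $R_i^\rho(s_i,t_i)\le0$ for all $i$, $s_i$ and $t_i$. Let $S_i^\rho$ be the support of the marginal of $\rho$ on $S_i$, and let $S^\rho=\prod_{i\in N}S_i^\rho$.

\subsection*{Correlated Perfection and Deviation Plans}
The following definitions are those of \citet{KHM2026}, in the present notation.

\begin{definition}\label{def:cpe}
A distribution $\rho$ is \emph{correlated perfect} if it is the limit of completely mixed distributions $\rho^1,\rho^2,\dots$ that satisfy
\[
R_i^{\rho^k}(s_i,t_i)\le 0\qquad\text{for all } k,\ i\in N,\ s_i\in S_i^\rho,\ t_i\in S_i.
\]
\end{definition}

A \emph{deviation plan} $\alpha_i$ assigns a distribution $\alpha_i(\cdot\mid s_i)\in\Delta S_i$ to each recommendation $s_i\in S_i$. The \emph{aggregate gain} from a profile of plans $\alpha=(\alpha_i)_{i\in N}$ at $s\in S$ is
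\[
g_\alpha(s)=\sum_{i\in N}\sum_{t_i\in S_i}\alpha_i(t_i\mid s_i)\bigl[u_i(t_i,s_{-i})-u_i(s)\bigr].
\]

\begin{definition}\label{def:dual}
A profile of plans $\alpha$ is \emph{$S^\rho$-restricted} if $\alpha_i(s_i\mid s_i)=1$ whenever $s_i\notin S_i^\rho$. It is a \emph{dual vector} if $g_\alpha(s)\ge0$ for all $s\in S$.
\end{definition}

Let $A^\rho$ be the set of all $S^\rho$-restricted profiles of plans, whether or not they are dual vectors. This set is compact, and $g_\alpha$ is linear in the coordinates of $\alpha$. The set contains the \emph{obedient} profile, which follows every recommendation and has zero gain everywhere.

The first lemma is bookkeeping: it replaces the sequence in Definition~\ref{def:cpe} by a single distribution. The step from one distribution back to a sequence, by mixing with $\rho$, is the same as in \citet{KHM2026}.

\begin{lemma}\label{lem:one}
A correlated equilibrium $\rho$ is correlated perfect if and only if some completely mixed $\mu$ satisfies $\mu\cdot g_\beta\le0$ for all $\beta\in A^\rho$.
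\end{lemma}

\section{A Direct Proof of the Dual Representation}\label{sec:result}

The result to be proved is Theorem~1 of \citet{KHM2026}.

\begin{theorem}\label{thm:main}
Let $\rho$ be a correlated equilibrium of a finite game. Then $\rho$ is correlated perfect if and only if each $S^\rho$-restricted dual vector $\alpha$ has $g_\alpha(s)=0$ for all $s\in S$.
\end{theorem}

Necessity is immediate from Lemma~\ref{lem:one}. Sufficiency comes from the next lemma, which does not assume that $\rho$ is correlated perfect.

\begin{lemma}\label{lem:key}
For every $\rho\in\Delta S$, there are an $S^\rho$-restricted dual vector $\alpha$ and a completely mixed $\mu$ such that
\[
\mu\cdot g_\beta\le\mu\cdot g_\alpha\qquad\text{for all }\beta\in A^\rho.
\]
\end{lemma}

In words, some restricted dual vector is a best way to deviate against some completely mixed distribution. If that dual vector gains nothing, then no restricted profile has a positive expected gain, which is the condition in Lemma~\ref{lem:one}.

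To find the pair, minimize
\begin{equation}\label{eq:Z}
Z_k(\beta)=\sum_{s\in S}e^{-k g_\beta(s)}
\end{equation}
over $\beta\in A^\rho$. As $k$ grows, losses are penalized ever more heavily, while obedience always scores $|S|$. A limit $\alpha$ of minimizers therefore makes no losses, so it is a dual vector. A minimizer close to $\alpha$ uses every deviation that $\alpha$ uses, so a little of $\alpha$ can be taken out of it and replaced by any $\beta\in A^\rho$. This exchange cannot lower $Z_k$, and its first-order effect gives the inequality in Lemma~\ref{lem:key}.

\subsection*{An Illustrative Example}
The left panel of Figure~\ref{fig:ex} shows a game of \citet{DM1996} that \citeauthor{KHM2026} also study. Let $\rho$ be the correlated equilibrium with probability $1/2$ on each of $(x_1,y_2)$ and $(x_1,z_2)$.

\begin{figure}[htbp]
\centering
\renewcommand{\arraystretch}{1.15}
\[
\begin{array}{c|ccc}
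 & x_2 & y_2 & z_2\\ \hline
x_1 & 0,0 & 0,0 & 0,0\\
y_1 & 0,0 & 1,-2 & -2,1\\
z_1 & 0,0 & -2,1 & 1,-2
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
 & x_2 & y_2 & z_2\\ \hline
x_1 & 1 & 1 & 1\\
y_1 & 1 & c & 2c\\
z_1 & 1 & 2c & c
\end{array}
\]
\caption{Payoffs (left) and exponential weights (right), with $c=2^{-2/3}$.}
\label{fig:ex}
\end{figure}

Under $\alpha^k$, let player~1 obey, and let player~2 switch from each of $y_2$ and $z_2$ to $x_2$ with probability $p=(\ln 2)/(3k)$ and otherwise obey. The aggregate gain is $2p$ at $(y_1,y_2)$ and $(z_1,z_2)$, it is $-p$ at $(y_1,z_2)$ and $(z_1,y_2)$, and it is zero elsewhere. The weights $w=e^{-kg_{\alpha^k}}$ appear in the right panel.

Against $w$, player~1 loses by leaving $x_1$. When player~2 is told $y_2$ or $z_2$, she earns $0$ by obeying, $0$ from $x_2$, and $-3c$ from her remaining strategy. Hence $w\cdot g_\beta\le0=w\cdot g_{\alpha^k}$ for all $\beta\in A^\rho$. This is the first-order condition for $\alpha^k$ to minimize the convex function $Z_k$. The minimizers $\alpha^k$ converge to the obedient profile, and $w$, once normalized, shows through Lemma~\ref{lem:one} that $\rho$ is correlated perfect.

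\section{Conclusion}

The dual representation of correlated perfect equilibrium in finite games follows from minimizing \eqref{eq:Z}. The construction also supplies a certificate in either case. If the limit $\alpha$ of minimizers has a positive gain somewhere, then $\alpha$ shows that the correlated equilibrium $\rho$ is not correlated perfect. Otherwise, the exponential weights of a late minimizer provide a perturbation that supports $\rho$. The argument gives no bound on how large $k$ must be, and I make no claim about computation.

\begin{thebibliography}{99}

\bibitem[Arrow et~al.(1953)Arrow, Barankin, and Blackwell]{ABB1953}
Arrow, K.~J., E.~W. Barankin, and D.~Blackwell (1953): ``Admissible Points of Convex Sets,'' in \emph{Contributions to the Theory of Games II}, Princeton University Press, 87--91.

\bibitem[Aumann(1974)]{Aumann1974}
Aumann, R.~J. (1974): ``Subjectivity and Correlation in Randomized Strategies,'' \emph{Journal of Mathematical Economics}, 1, 67--96.

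\bibitem[Borwein and Lewis(2006)]{BorweinLewis2006}
Borwein, J.~M. and A.~S. Lewis (2006): \emph{Convex Analysis and Nonlinear Optimization}, 2nd ed., Springer.

\bibitem[Dhillon and Mertens(1996)]{DM1996}
Dhillon, A. and J.-F. Mertens (1996): ``Perfect Correlated Equilibria,'' \emph{Journal of Economic Theory}, 68, 279--302.

\bibitem[Hart and Schmeidler(1989)]{HartSchmeidler1989}
Hart, S. and D.~Schmeidler (1989): ``Existence of Correlated Equilibria,'' \emph{Mathematics of Operations Research}, 14, 18--25.

\bibitem[Kager(2022)]{Kager2022}
Kager, W. (2022): ``A Short Simple Proof of Closedness of Convex Cones and Farkas' Lemma,'' arXiv:2208.11678.

\bibitem[Kline et~al.(2026)Kline, Huang, and Man]{KHM2026}
Kline, J.~J., W.~Huang, and P.~Man (2026): ``Correlated Perfect Equilibrium,'' arXiv:2510.07906, version of August 31, 2026 (first posted October 2025).

\bibitem[Myerson(1997)]{Myerson1997}
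Myerson, R.~B. (1997): ``Dual Reduction and Elementary Games,'' \emph{Games and Economic Behavior}, 21, 183--202.

\bibitem[Nau and McCardle(1990)]{NauMcCardle1990}
Nau, R.~F. and K.~F. McCardle (1990): ``Coherent Behavior in Noncooperative Games,'' \emph{Journal of Economic Theory}, 50, 424--444.

\bibitem[Pearce(1984)]{Pearce1984}
Pearce, D.~G. (1984): ``Rationalizable Strategic Behavior and the Problem of Perfection,'' \emph{Econometrica}, 52, 1029--1050.

\bibitem[Rogers(1994)]{Rogers1994}
Rogers, L.~C.~G. (1994): ``Equivalent Martingale Measures and No-Arbitrage,'' \emph{Stochastics and Stochastics Reports}, 51, 41--49.

\bibitem[Selten(1975)]{Selten1975}
Selten, R. (1975): ``Reexamination of the Perfectness Concept for Equilibrium Points in Extensive Games,'' \emph{International Journal of Game Theory}, 4, 25--55.

\bibitem[von Stengel(2023)]{vonStengel2023}
von Stengel, B. (2023): ``Zero-Sum Games and Linear Programming Duality,'' arXiv:2205.11196.

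\end{thebibliography}

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
For $\mu\in\Delta S$ and $\beta\in A^\rho$, changing the order of summation gives
\begin{equation}\label{eq:id}
\mu\cdot g_\beta=\sum_{i\in N}\sum_{s_i\in S_i^\rho}\sum_{t_i\in S_i}\beta_i(t_i\mid s_i)\,R_i^\mu(s_i,t_i),
\end{equation}
because recommendations outside $S_i^\rho$ are obeyed and contribute nothing. If $\rho$ is correlated perfect, then $\mu=\rho^1$ makes every term nonpositive.

Conversely, let $\mu$ be as in the lemma, and fix $i$, $s_i\in S_i^\rho$ and $t_i\in S_i$. Taking the profile $\beta$ that replaces $s_i$ by $t_i$ and otherwise obeys, \eqref{eq:id} gives $R_i^\mu(s_i,t_i)\le0$. Also $R_i^\rho(s_i,t_i)\le0$, since $\rho$ is a correlated equilibrium. By linearity, the completely mixed distributions $\rho^k=(1-\frac1k)\rho+\frac1k\mu$, which converge to $\rho$, satisfy Definition~\ref{def:cpe}.
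\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For each integer $k\ge1$, let $\alpha^k$ minimize the continuous function $Z_k$ of \eqref{eq:Z} on the compact set $A^\rho$. Along a subsequence, $\alpha^k$ converges to some $\alpha\in A^\rho$. Comparison with the obedient profile gives $Z_k(\alpha^k)\le|S|$, so $g_{\alpha^k}(s)\ge-(\ln|S|)/k$ for every $s$. In the limit $g_\alpha\ge0$, so $\alpha$ is a dual vector.

As there are finitely many coordinates, we can fix a $k$ in the subsequence such that $\alpha^k\ge\alpha/2$ in every coordinate. Define the completely mixed distribution
\[
\mu(s)=e^{-kg_{\alpha^k}(s)}/Z_k(\alpha^k).
\]
Let $\beta\in A^\rho$. For $0\le\eps\le1/2$, the vector $\alpha^k+\eps(\beta-\alpha)$ is nonnegative. Its coordinates sum to one for each recommendation, and it obeys outside $S_i^\rho$, because $\alpha^k$, $\beta$ and $\alpha$ all have these two properties. It therefore lies in $A^\rho$. Since $\alpha^k$ is a minimizer,
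\[
0\le\frac{d}{d\eps}\,Z_k\bigl(\alpha^k+\eps(\beta-\alpha)\bigr)\Big|_{\eps=0}
=k\,Z_k(\alpha^k)\,\bigl(\mu\cdot g_\alpha-\mu\cdot g_\beta\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\rho$ is correlated perfect, and take $\mu$ from Lemma~\ref{lem:one}. Any $S^\rho$-restricted dual vector $\alpha$ has $g_\alpha\ge0$ and $\mu\cdot g_\alpha\le0$. Since $\mu$ is completely mixed, $g_\alpha$ vanishes on $S$.

Conversely, suppose that every $S^\rho$-restricted dual vector has zero gain on $S$, and take $\alpha$ and $\mu$ from Lemma~\ref{lem:key}. Then $\mu\cdot g_\beta\le\mu\cdot g_\alpha=0$ for all $\beta\in A^\rho$, so $\rho$ is correlated perfect by Lemma~\ref{lem:one}.
\end{proof}

\end{document}
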